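# COMPUTABLE OPTIMAL POLICIES FOR FINITE CONSTRAINED MARKOV DECISION PROCESSES WITH CRITERION-DEPENDENT VARYING DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

We study constrained discrete-time Markov decision processes (DTMDPs) with finitely many states and actions and rational data, in which each criterion has its own state-dependent discount factor. A feasible problem always has an optimal policy, but we show that all its optimal policies can be noncomputable, even with one constraint. We determine exactly which discount factors allow this. Fix a finite set $D$ of rational discount vectors with entries in $(0,1)$, and allow any criterion to be the objective. Then every feasible problem over $D$ has a computable optimal policy if and only if either the vectors in $D$ rank the criteria in a common order, or they are, up to scalar factors, integer powers of one vector. We also give a finite rational model with three constraints whose optimal value is a noncomputable real number.

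*Keywords:* constrained Markov decision processes, varying discount factors, computable policies, recursively inseparable sets

*Classification:* 90C40, 03D78

## 1. INTRODUCTION

This paper asks when a constrained DTMDP with varying (state-dependent) discount factors has an optimal policy that some algorithm can carry out.

When all criteria share one discount factor, the convex analytic approach reduces the problem to stationary policies. See [5] for a constant factor and [17] for a continuous varying one. Wu and Tang [16] treat a measurable varying factor and unbounded costs. These results rest on a single occupation measure that represents all the criteria. That measure is no longer available when the objective and the constraints concern quantities that lose value at different rates.

For distinct constant discount factors in finite models, Feinberg and Shwartz [6, 7] obtain optimal policies that become stationary after finitely many steps; see also the recent work [1]. Chatterjee, Forejt and Wojtczak [4] introduce factors that depend on both the state and the criterion. They solve the two cases in which only one kind of dependence is present, and they show that pure strategies on graphs can need infinite memory. In related models, infinite memory can be necessary [13], and threshold problems are at least as hard as the Positivity problem for linear recurrences [12]. Such results do not exclude a computable optimal policy in any given model. Even the undecidability of a decision problem would only exclude one algorithm that works for all models.

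We give an exact answer for finite rational models with discount vectors in a prescribed finite set $D\subset(0,1)^{q+1}$, where any criterion may be the objective (Theorem 3.10). Computable optimal policies always exist if and only if $D$ is *ordered* or *cyclic* (Definition 2.2). With one constraint, the choice of objective does not matter. In that case, noncomputability occurs exactly when the quotient of the two discount factors takes values $r>1>s$ with $\log r/\log s$ irrational.

For instance, discount the objective by $1/3$. If the factor of the constraint takes the values $2/3$ and $1/6$, every feasible problem has a computable optimal policy. If it takes the values $2/3$ and $1/9$, some strictly feasible problem has none. The positive half of the theorem says that a program exists for each model. It does not say that the program can be found from the data.

Several tools come from earlier work. Lemma 3.3 develops the lexicographic method of [6, 7], and Lemma 3.5 is a form of facial reduction [3]. Computations are encoded in differences of optimal values in [2, 12], and in piecewise linear maps in [8]. Nachbar and Zame [11] use recursively inseparable sets to obtain computable strategies without computable best responses in repeated games; there the opponent is itself a Turing machine. The main new ingredients here are a zero test based on counting scales (Lemma 3.1) and the use of accumulated discounts as addresses, through which one finite model poses infinitely many separate questions (Theorem 3.9).

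Section 2 describes the model. Subsections 3.1 and 3.2 prove the positive half of the dichotomy, and Subsection 3.3 proves the negative half. Section 4 gives the example with a noncomputable optimal value, and Section 5 concludes.

## 2. THE MODEL OF CONSTRAINED DTMDPS

We work with the model
$$\mathcal M:=\{S,\ A(x),\ Q(y|x,a),\ (\alpha_l(x),\,c^l(x,a),\ 0\le l\le q),\ \gamma\}.$$
The state space $S$ and the action sets $A(x)$ are finite. The transition law $Q$, the costs $c^l$, the initial distribution $\gamma$ and the discount factors $\alpha_l(x)\in(0,1)$ are rational. Policies may be randomized and history-dependent.

For a word of states $h=x_0\dots x_m$, put $x(h):=x_m$ and $W_l(h):=\prod_{k<m}\alpha_l(x_k)$. The criteria are
$$V^l(\pi):=E^\pi_\gamma\sum_{m\ge0}W_l(x_0\dots x_m)\,c^l(x_m,a_m).$$
A *constrained optimality problem* (COP) minimizes one criterion subject to rational bounds $V^l(\pi)\le d^l$ on the other $q$. It is *strictly feasible* if some policy satisfies all the bounds strictly.

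Throughout, $D$ is a finite nonempty subset of $(\mathbb Q\cap(0,1))^{q+1}$. A COP is *over $D$* if $\alpha(x):=(\alpha_0(x),\dots,\alpha_q(x))\in D$ for all $x$. Products and powers of vectors are taken coordinatewise.

**Definition 2.1.** A real number is *computable* if an algorithm approximates it to any requested accuracy. A policy is *computable* if one algorithm, given a history and an action, approximates the probability of that action to any requested accuracy. A Lipschitz function on $\mathbb R^k$ is *computable* if one algorithm approximates its values at all rational points.

**Definition 2.2.** (a) $D$ is *ordered* if the criteria can be renumbered so that $u_0\ge u_1\ge\dots\ge u_q$ for all $u\in D$.

(b) $D$ is *cyclic* if there is a positive rational vector $g$ with $g_0=1$ such that every $u\in D$ equals $u_0\,g^{n(u)}$ for some $n(u)\in\mathbb Z$.

Thus $D$ fails to be ordered exactly when two criteria $i,j$ *cross*, meaning that $u_j/u_i$ takes values on both sides of $1$. It is cyclic exactly when it generates a cyclic subgroup of the torsion-free group of positive rational vectors modulo constant vectors.

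**Remark 2.3.** We shall use two modifications of a model.

(a) *Products.* Let $D^*$ be the set of nonempty finite products of elements of $D$. A model over $D^*$ can be turned into one over $D$ without changing the criteria. Keep the first factor of $\alpha(x)$ at $x$. After drawing the successor $y$, pass to $y$ through a chain of cost-free, single-action states that carry the other factors.

(b) *Transfers.* Let $\Lambda\subset\mathbb R^{q+1}$ be a rational polytope and let $u\in D$. Add a new initial state with discount vector $u$, whose successor has law $\gamma$. Its actions are the vertices of $\Lambda$, each being its own cost vector. Divide each old cost $c^l$ by $u_l$. By randomizing once, the controller can now add any point of $\Lambda$ to the old vector of criteria.

A *restriction* $\mathcal A$ assigns a nonempty set $\mathcal A(h)\subset A(x(h))$ to each word. A policy *obeys* $\mathcal A$ if $a_m\in\mathcal A(x_0\dots x_m)$ almost surely for all $m$. Let $P(\mathcal A)$ be the set of vectors $V(\pi)=(V^0(\pi),\dots,V^q(\pi))$ of such policies, and put
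$$\sigma_{\mathcal A}(w):=\min_{y\in P(\mathcal A)}w\cdot y.$$
The probabilities of finite histories under these policies range over a compact convex set, on which $V$ is continuous and affine. Hence $P(\mathcal A)$ is compact and convex, and every feasible COP has an optimal policy. If $\mathcal A$ is computable, so is $\sigma_{\mathcal A}$, by truncation of the horizon.

We also recall the optimality equation. Let $\phi(h,a)$ be a stage cost that decays geometrically in the length of $h$. For a function $v$ on words, write
$$\phi_v(h,a):=\phi(h,a)+\sum_yQ(y|x(h),a)\,v(hy)-v(h).$$
The optimal continuation cost under $\mathcal A$ is the unique geometrically decaying $v$ with $\min_{a\in\mathcal A(h)}\phi_v(h,a)=0$ for all $h$. We call $\Delta:=\phi_v$ the *gap* of $\phi$. The expected total cost of a policy obeying $\mathcal A$ exceeds the minimum by its expected total gap.

For $\phi=\sum_lw_lW_lc^l$, put $\mathcal A_w(h):=\{a\in\mathcal A(h):\Delta(h,a)=0\}$. It follows that
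$$P(\mathcal A_w)=\{y\in P(\mathcal A):w\cdot y=\sigma_{\mathcal A}(w)\}.\tag{1}$$

## 3. MAIN STATEMENTS

### 3.1. Faces of the performance set

Gaps can be approximated. The difficulty is to recognize when a gap is exactly zero.

**Lemma 3.1.** Let $(\Delta_i)$ be a uniformly computable family of nonnegative reals. Let $I_1\subset I_2\subset\cdots$ be an effectively given sequence of finite sets that exhausts the indices. Suppose there are an integer $p$ and a computable integer function $H\ge1$ with the following property: any $p+1$ members with indices in $I_N$ satisfy a nontrivial integer linear relation in which the absolute values of the coefficients sum to at most $H(N)$. Then $\{i:\Delta_i=0\}$ is decidable.

*Proof.* Call $i_1,\dots,i_k\in I_N$ an *$N$-chain* if
$$\Delta_{i_j}>H(N)\,\Delta_{i_{j+1}}\quad(j<k),\qquad\Delta_{i_k}>0.$$
In a nontrivial integer combination of its members with the stated bound, the first nonzero term exceeds the sum of the others in absolute value. So the greatest length $k(N)$ of an $N$-chain is at most $p$.

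Put $k:=\limsup_Nk(N)$, and fix $N_0$ with $k(N)\le k$ for all $N\ge N_0$. If $k=0$, every $\Delta_i$ vanishes. Otherwise we use the following algorithm, in which $k$ and $N_0$ are constants.

Given $i$, search for some $N\ge N_0$ with $i\in I_N$ and an $N$-chain $i_1,\dots,i_k$. Such chains exist for infinitely many $N$, and strict inequalities can be confirmed by approximation, so the search ends. The chain cannot be extended. Therefore either $\Delta_i=0$ or $\Delta_i\ge\Delta_{i_k}/H(N)>0$, and approximation distinguishes these cases. $\square$

When $D$ is cyclic, write $n_x:=n(\alpha(x))$ and $n(h):=\sum_{k<m}n_{x_k}$, so that $W(h)=W_0(h)g^{n(h)}$. In this case we call $\mathcal A$ *tame* if $\mathcal A(h)=\mathcal A(x(h),n(h))$ for a computable assignment of nonempty action sets on $S\times\mathbb Z$.

**Lemma 3.2.** If $D$ is cyclic, $\mathcal A$ is tame and $w$ is computable, then $\mathcal A_w$ is tame.

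*Proof.* The continuation cost has the form $W_0(h)\,v(x(h),n(h))$, where
$$v(x,n)=\min_{a\in\mathcal A(x,n)}\Big[\sum_lw_lg_l^nc^l(x,a)+\alpha_0(x)\sum_yQ(y|x,a)\,v(y,n+n_x)\Big].\tag{2}$$
Let $\Delta(x,n,a)$ be the bracket minus $v(x,n)$. These numbers are uniformly computable, by truncation of the horizon. Let $I_N$ consist of the triples with $|n|\le N$ and $a\in\mathcal A(x,n)$, and put $L:=\max_x|n_x|$.

Choose a minimizer in (2) at each $(x,n)$ with $|n|\le N$. This gives a rational linear system for the corresponding values $v(x,n)$, which is uniquely solvable because $\alpha_0<1$. Consequently each gap indexed by $I_N$ is a rational linear form in the numbers
$$w_0,\dots,w_q\qquad\text{and}\qquad v(y,n),\quad y\in S,\ N<|n|\le N+L.$$
There are $p:=q+1+2L|S|$ of these numbers, independently of $N$.

We do not know the minimizers, but there are finitely many choices, and we can list the forms that each choice produces. Any $p+1$ forms from this list, with repetition allowed, are linearly dependent over $\mathbb Q$. Computing one integer relation for each such tuple gives a computable bound $H(N)$. Lemma 3.1 now applies. $\square$

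A function of $h$ is *regular* if it is determined by the state of a finite deterministic automaton after reading $h$. When $D$ is ordered, we call $\mathcal A$ *tame* if it is regular. If $D$ is both ordered and cyclic, either meaning of "tame" may be fixed.

**Lemma 3.3.** If $D$ is ordered and $\mathcal A$ is tame, then $\mathcal A_w$ is tame for every $w\in\mathbb R^{q+1}$.

*Proof.* Number the criteria so that $\alpha_0\ge\dots\ge\alpha_q$. We prove the following by induction on $p$. If the restriction and the real functions $e^l(h,a)$ are regular, then the gap $\Delta$ of $\sum_{l\le p}W_le^l$ has a regular zero set, and its nonzero values are at least $\delta W_p$ for some $\delta>0$.

With a single term $W_le^l$, the problem is a finite discounted one on the states of an automaton. Its value and its gap are $W_l$ times regular functions. This proves the case $p=0$.

Now let $\phi=\phi'+W_pe^p$, where $\phi'$ contains the terms with $l<p$. The induction hypothesis gives the gap $\Delta'$ of $\phi'$, its zero set $\mathcal A'$ and a constant $\delta'$. Let $W_pu$ be the value of the single term $W_pe^p$ under $\mathcal A'$. Then
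$$(W_pe^p)_{W_pu}=W_pf,$$
where $f$ is regular and has minimum zero on each $\mathcal A'(h)$.

Choose $\varepsilon>0$ with $\varepsilon\max|f|\le\delta'/2$, and let $B:=\{h:W_p(h)\le\varepsilon W_{p-1}(h)\}$. The quotient $W_p/W_{p-1}$ never increases and takes only finitely many values above $\varepsilon$. Hence $B$ is closed under extension of words, and $1_{B^c}W_p/W_{p-1}$ is regular.

The induction hypothesis therefore applies to $\phi'':=\phi'+1_{B^c}W_pf$. Denote its value and gap by $v''$ and $\Delta''$. On $B$ we have $\Delta''=\Delta'$, so
$$\phi_{v''+W_pu}=\begin{cases}\Delta''&\text{off }B,\\ \Delta'+W_pf&\text{on }B.\end{cases}$$
On $B$, this equals $W_pf$ for $a\in\mathcal A'(h)$, and it is at least $\delta'W_{p-1}/2$ for the other actions in $\mathcal A(h)$. Its minimum over $\mathcal A(h)$ is thus zero for every $h$, so it is the gap of $\phi$. Both assertions follow from the display and the inequality $W_{p-1}\ge W_p$. $\square$

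### 3.2. Existence of computable optimal policies

The next fact is known in computable analysis; compare [9].

**Lemma 3.4.** If a computable convex Lipschitz function $G$ on $\mathbb R^k$ is nonpositive somewhere, then it is nonpositive at a computable point.

*Proof.* Intersect $\{G\le0\}$ with a rational cube that meets it, and project on the first axis. If the resulting interval is nondegenerate, choose a rational $t$ in it.

Otherwise the interval is a point $t$. The minimum of $G$ over the other coordinates of the cube is then a computable function that is positive except at $t$. We can search for arbitrarily short open rational intervals outside which this function has a positive minimum. Hence $t$ is computable.

In either case, fix the first coordinate at $t$ and repeat. $\square$

**Lemma 3.5.** Let $D$ be ordered or cyclic, and let $\mathcal A$ be tame. Suppose $P(\mathcal A)$ meets a compact box $O$, possibly degenerate, with computable endpoints. Then there is a tame $\mathcal A'\subset\mathcal A$ such that $P(\mathcal A')\cap O=P(\mathcal A)\cap O$ and $O$ meets the relative interior $\operatorname{ri}P(\mathcal A')$.

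Moreover, for every tame $\mathcal A$, the set $\operatorname{ri}P(\mathcal A)$ lies in the convex hull of the vectors of computable deterministic policies obeying $\mathcal A$.

*Proof.* Every linear functional is nearly minimized by a deterministic policy that is optimal up to a large horizon and afterwards takes the first action of $\mathcal A(h)$. Such a policy is computable. The convex hull in question is therefore dense in $P:=P(\mathcal A)$, so it contains $\operatorname{ri}P$. Averaging an affine basis of such vectors also gives a computable point $y^\circ\in\operatorname{ri}P$.

Suppose $O$ misses $\operatorname{ri}P$. By [14, Theorem 20.2], a polyhedron that misses the relative interior of a convex set is separated from that set by a hyperplane not containing the set. After scaling, some $w$ therefore satisfies
$$\max_{y\in O}w\cdot y-\sigma_{\mathcal A}(w)\le0,\qquad1+\max_{y\in O}w\cdot y-w\cdot y^\circ\le0.$$
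Both left sides are computable convex Lipschitz functions of $w$. By Lemma 3.4, we may take $w$ computable.

The restriction $\mathcal A_w$ is tame by Lemma 3.2 or 3.3. By (1), the face $P(\mathcal A_w)$ contains $P\cap O$ and omits $y^\circ$, so it has smaller dimension than $P$. Repeating this step at most $q+1$ times gives $\mathcal A'$. $\square$

**Theorem 3.6.** If $D$ is ordered or cyclic, every feasible COP over $D$ has a computable optimal policy. It can be chosen as a finite mixture of computable deterministic policies.

*Proof.* Number the objective $0$. Apply Lemma 3.5 to the unrestricted model and a large box that expresses the constraints. We obtain a tame $\mathcal A$ such that $P(\mathcal A)$ contains all feasible vectors and has one of them in its relative interior.

Under this condition, a convex program with affine constraints and finite value has Lagrange multipliers [14, Theorem 28.2]. The optimal value is thus
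$$V^*=\max_{w\ge0,\ w_0=1}\Big[\sigma_{\mathcal A}(w)-\sum_{l\ge1}w_ld^l\Big].\tag{3}$$
The maximum is attained in some rational cube, so $V^*$ is computable.

The function $\operatorname{dist}(y,P(\mathcal A))=\max_{|w|\le1}[\sigma_{\mathcal A}(w)-w\cdot y]$ is computable as well. Apply Lemma 3.4 to the maximum of this distance, $y_0-V^*$ and the functions $y_l-d^l$. This gives a computable optimal vector $y^*$.

Now apply Lemma 3.5 with $O=\{y^*\}$. It shows that $y^*$ is a convex combination of vectors of computable deterministic policies. We may take these vectors affinely independent and the weights positive. The weights are then the unique solution of a linear system with computable coefficients, so they are computable.

Select one of the policies at the start with these weights. At each history, we can decide which of them are consistent with it and compute the conditional probabilities of the actions. If none is consistent, we use a fixed action. This defines a computable policy with vector $y^*$. $\square$

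### 3.3. Models without computable optimal policies

Let $\mathcal L$ be the class of functions obtained from rational linear forms by rational linear combinations and minima. A map belongs to $\mathcal L$ if its coordinates do. These maps are Lipschitz and positively homogeneous, and they are closed under composition.

Every function in $\mathcal L$ is a difference of two minima of finitely many rational linear forms. This follows by induction from the identity
$$\min(f-g,\,f'-g')=\min(f+g',\,f'+g)-(g+g').$$

**Lemma 3.7.** Let $F:\mathbb R^N\to\mathbb R^N$ belong to $\mathcal L$. Put $\mathcal G:=\{1,\dots,N\}\times\{+,-\}$ and $(Cv)_k:=v(k,+)-v(k,-)$ for $v\in\mathbb R^{\mathcal G}$. For every sufficiently small rational $\eta>0$, there are finite action sets and rational transitions on $\mathcal G$ such that the operator $(Tv)(x):=\min_a\sum_yQ(y|x,a)v(y)$ satisfies
$$C(Tv)=\eta F(Cv).$$

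*Proof.* Write $F_k=F_{k,+}-F_{k,-}$, where each $F_{k,\pm}$ is a minimum of linear forms. For each form $z\mapsto b\cdot z$ occurring in $F_{k,\pm}$, give the state $(k,\pm)$ an action. This action leads to $(m,+)$ with probability $1/(2N)+\eta b_m$ and to $(m,-)$ with probability $1/(2N)-\eta b_m$. If $\bar v$ is the average of $v$, then $(Tv)(k,\pm)=\bar v+\eta F_{k,\pm}(Cv)$. Subtracting gives the claim. $\square$

Let $E_+$ and $E_-$ be disjoint recursively enumerable sets of natural numbers. We fix a register machine [10] that runs forever and announces their elements as follows. In round $L=1,2,\dots$, it performs $L$ steps of both enumerations. For each element $e$ found in $E_\pm$, it puts $e$ in register 1 and waits at least $L$ steps in a loop of instructions $\mathcal P_\pm$. These two loops are disjoint, are used for nothing else, and leave register 1 unchanged.

Let $e_t$ be the content of register 1 at time $t$. Let $\chi_t=\pm1$ when the current instruction is in $\mathcal P_\pm$, and $\chi_t=0$ otherwise. Then:

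- **(A1)** If $\chi_t=\pm1$, then $e_t\in E_\pm$.
- **(A2)** If $e\in E_\pm$, then $(\chi_t,e_t)=(\pm1,e)$ on arbitrarily long intervals of time.

**Lemma 3.8.** Let $b\in(0,1)$ be rational, put $J_e:=(b^{e+1},b^e)$, and let $R:\mathbb R^2\to\mathbb R^2$ belong to $\mathcal L$. There are a rational vector $\zeta^0$ and a map $F\in\mathcal L$, acting on vectors $z=(\zeta,y,\nu,z_N)\in\mathbb R^N$ with $y\in\mathbb R^2$ and $\nu,z_N\in\mathbb R$, such that for all $t\ge1$:

(a) if $\nu=0$, then $F^t(z)_N=0$;

(b) if $\zeta=\zeta^0$ and $\nu>0$, then $F^t(z)_N$ has sign $\chi_t$ when $(R^ty)_1\in J_{e_t}$, and is zero otherwise.

*Proof.* Encode a configuration by $\zeta=((X_p),(Y_k))$. Here $X_p$ is the indicator that the current instruction is $p$, and $Y_k=b^n$ when register $k$ contains $n$. On such vectors,
$$Z_k:=\Big(Y_k-b\sum_pX_p\Big)^+\Big/(1-b)$$
is the indicator that register $k$ is empty.

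For each branch $f$ of an instruction $p$, let $\varepsilon_f$ be the indicator that this branch is executed. It equals $X_p$ for an increment, $\min(X_p,Z_k)$ for the zero branch of a test, and $X_p-\min(X_p,Z_k)$ for the other branch. If $f$ changes register $k$ by $m_k(f)$, one machine step is given by
$$X'_{p'}=\sum_{f\text{ leads to }p'}\varepsilon_f,\qquad Y'_k=\sum_fb^{m_k(f)}\min(\varepsilon_f,Y_k).$$
These formulas define a map $M\in\mathcal L$. Let $\zeta^0$ encode the initial configuration, and put
$$\Omega_\pm(\zeta,y,\nu):=\Big(\min\Big\{y_1-bY_1,\ Y_1-y_1,\ \nu,\ \sum_{p\in\mathcal P_\pm}X_p\Big\}\Big)^+.$$
The map $F(z):=\big(M\zeta,\,Ry,\,\nu,\,(\Omega_+-\Omega_-)(M\zeta,Ry,\nu)\big)$ has properties (a) and (b). $\square$

The coordinate $y_1$ serves as an address: an announcement of $e$ is received only at addresses in $J_e$.

**Theorem 3.9.** Suppose $D$ is neither ordered nor cyclic, and let $E_+,E_-$ be disjoint recursively enumerable sets. There is a feasible COP over $D$ with the following property. From approximations to the action probabilities of any optimal policy, one can compute a set that contains $E_+$ and is disjoint from $E_-$.

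Suppose in addition that some quotient $u_j/u_i$ takes values $r>1>s$ on $D$ with $\log r/\log s$ irrational. Then the objective can be prescribed, and the COP can be made strictly feasible. This additional condition always holds when $q=1$.

*Proof.* By Remark 2.3(a), we may use vectors from $D^*$. Fix crossing criteria $i,j$. All costs not mentioned below are zero.

*Step 1: the common part of the construction.* We shall choose vectors $\kappa,\lambda,\mu\in D^*$ and a map $F$ from Lemma 3.8. The model has the following states.

- The initial *clock* state has discount vector $\kappa$. It repeats with probability $1/2$, and otherwise leads to the decision state.
- The *decision* state has discount vector $\lambda$. Its two actions $+$ and $-$ lead to the states $o_+$ and $o_-$ respectively.
- The state $o_\pm$ has discount vector $\lambda$. It repeats with probability $1/2$, and otherwise leads to $(N,\mp)\in\mathcal G$.
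- The states of $\mathcal G$ have discount vector $\mu$ and the transitions of Lemma 3.7.

The process spends exactly $n\ge1$ periods at the clock with probability $2^{-n}$. Given this event, it enters $\mathcal G$ with accumulated discounts $\kappa^n\lambda^m$ with probability $2^{1-m}$, for $m\ge2$.

In each of the two cases below, optimal policies for the COP will have to minimize an auxiliary total cost. Let $v_{n,m}\in\mathbb R^{\mathcal G}$ be the optimal continuation cost for that problem on entering $\mathcal G$, accumulated discounts included. At the decision state, the cost of action $-$ minus the cost of action $+$ is
$$\Theta_n:=\sum_{m\ge2}2^{1-m}(Cv_{n,m})_N.$$
We shall find a computable function $n(e)$ such that
$$e\in E_\pm\ \Longrightarrow\ \pm\Theta_{n(e)}>0.\tag{4}$$

This suffices. Under an optimal policy, the probability of spending exactly $n(e)$ periods at the clock and then choosing $+$ is $2^{-n(e)}$ for $e\in E_+$ and $0$ for $e\in E_-$. That probability involves finitely many histories. Approximating it within $2^{-n(e)-2}$ and comparing with $2^{-n(e)-1}$ gives a separating set.

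*Step 2: the quotient $u_j/u_i$ takes values $r>1>s$ with $\log r/\log s$ irrational.* Choose $\lambda,\mu\in D$ with $\lambda_j/\lambda_i=r$ and $\mu_j/\mu_i=s$. Put $\kappa:=\mu$ and $b:=1/2$.

Let $\Gamma(\rho)$ start at a corner of $[-1,1]^2$ and run once around its boundary at constant speed as $\rho$ goes from $1$ to $r$. Extend it to $(0,\infty)$ by $\Gamma(r\rho)=\Gamma(\rho)$. Define $R$ by
$$R(\Gamma(\rho))=\Gamma(\rho/s)$$
and positive homogeneity. This map is continuous, and it is rational linear on each of finitely many rational sectors.

Subdivide so that any two adjacent sectors span an angle less than $\pi$. For each bounding ray, take the two linear forms $\ell,\ell'$ that equal $1$ at a rational point of this ray and vanish on the left and right neighbouring ray respectively. Each coordinate of $R$ is a rational combination of the functions $(\min(\ell,\ell'))^+$. Hence $R\in\mathcal L$, and Lemma 3.8 supplies $F$.

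Fix a nondegenerate closed rational interval $I\subset(1,1/s)$. Choose a continuous piecewise affine map $f:(0,\infty)\to\mathbb R^N$, with finitely many rational pieces, such that:

- $f$ vanishes outside $(1,1/s)$, and its last coordinate vanishes everywhere;
- its $\nu$-coordinate is positive on the interior $I^\circ$ and zero elsewhere;
- its $(\zeta,y)$-part equals $(\zeta^0,\Gamma(\rho))$ on $I$.

Write $f_k=f_{k,+}-f_{k,-}$, where each $f_{k,\pm}$ is a minimum of finitely many rational affine functions $\rho\mapsto a+a'\rho$. At the state $(k,\pm)$, let the controller choose one of these functions in addition to a transition, and pay $c^i=a$ and $c^j=a'$.

Add transfers with coordinate sum zero, over a sufficiently large range. Choose any objective, and bound all other criteria by $0$. This COP is strictly feasible. For a feasible policy, the objective is at least the sum of all criteria, and equality can be arranged by transfers. So every optimal policy minimizes the auxiliary cost $V^i+V^j$ of the model without transfers.

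The continuation cost on $\mathcal G$ has the form $W_i\,v(\rho)$ with $\rho=W_j/W_i$. By the optimality equation and Lemma 3.7, the function $z(\rho):=Cv(\rho)$ satisfies
$$z(\rho)=f(\rho)+\theta F(z(s\rho)),\qquad\theta:=\mu_i\eta.$$
Take $\eta$ so small that $\theta F$ is a contraction. On $(0,1]$, the function $z$ is bounded and $f=0$, so $z=0$ there. It follows that
$$z(\rho_0s^{-t})=\theta^tF^t(f(\rho_0))\qquad(1<\rho_0\le1/s,\ t\ge0).\tag{5}$$

Rotation by $\log s$ on $\mathbb R/(\log r)\mathbb Z$ is an irrational rotation. Given $e$, we can therefore search for $n=n(e)\ge1$ with $\Gamma_1(s^n)\in J_e$. The $m$-th term of $\Theta_n$ is a positive multiple of $z_N(s^nr^m)$.

This term vanishes unless $s^nr^m=\rho_0s^{-t}$ with $t\ge1$ and $\rho_0\in I^\circ$, by (5) and Lemma 3.8(a). In that case,
$$R^t\Gamma(\rho_0)=\Gamma(s^nr^m)=\Gamma(s^n).$$
By Lemma 3.8(b), the term then has sign $\chi_t$ if $e_t=e$, and is zero otherwise.

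Let $e\in E_\pm$. By (A1), no term has the wrong sign. An orbit of an irrational rotation visits every open arc with bounded gaps. So the times $t$ for which $s^{n+t}r^m\in I^\circ$ for some integer $m$ have bounded gaps, and $m\ge2$ when $t$ is large. By (A2), one of these large times has $(\chi_t,e_t)=(\pm1,e)$. This proves (4).

*Step 3: the remaining case.* Now the logarithms of any two values of $u_j/u_i$ on opposite sides of $1$ have a rational quotient. Taking powers of elements of $D$, we find $\lambda,\mu\in D^*$ with $\lambda_j/\lambda_i=r>1$ and $\mu_j/\mu_i=1/r$.

There is a nonconstant $u^*\in D^*$ with $u^*_i=u^*_j$. Indeed, suppose not. Then $\lambda\mu$ is constant, and for each $u\in D$ some product $u^a\lambda^{a'}$ or $u^a\mu^{a'}$, with $a\ge1$ and $a'\ge0$, is constant. Modulo constant vectors, $D$ then generates a finitely generated torsion-free abelian group of rank one. Such a group is cyclic, contrary to the hypothesis. In particular, the present case cannot occur when $q=1$.

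Replacing $\lambda$ by $\lambda u^*$ if necessary, we may assume that $\kappa:=\lambda\mu$ is nonconstant. Thus $\kappa_i=\kappa_j\ne\kappa_k$ for some $k$. Write $\{l,l'\}=\{i,k\}$ with $\delta:=\kappa_{l'}/\kappa_l<1$. Apply Lemma 3.8 with $b:=\delta^2$ and $Ry:=y/\delta$.

Choose rational vectors $\xi^i,\xi^k\in\mathbb R^{\mathcal G}$ and $\varepsilon>0$ such that
$$C\xi^l=\varepsilon(\zeta^0,(0,0),1,0),\qquad C\xi^{l'}=\varepsilon(0,(1,0),0,0),\qquad\|\xi^i\|_\infty<\tfrac12\min(1,r-1).$$
Put $\bar r:=(1+r)/2$. Give every action of Lemma 3.7 the costs $(c^i,c^j,c^k)=(\bar r,-1,0)$. At each $x\in\mathcal G$, add a *stop* action with costs $(\xi^i(x),-\xi^i(x),\xi^k(x))$, leading to a cost-free absorbing state.

Consider a path that enters $\mathcal G$ with discounts $\kappa^n\lambda^m$. After $t$ further steps, the weight of criterion $i$ is $w_t:=(\kappa^n\lambda^m\mu^t)_i$, and that of criterion $j$ is $w_tr^{m-t}$. If the path stops at that time, in state $x$, its contribution to $V^i+V^j$ is
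$$U_t=\sum_{p<t}w_p(\bar r-r^{m-p})+w_t\,\xi^i(x)(1-r^{m-t}).$$
The number $U_m$ does not depend on $x$. For $t<m$,
$$U_t-U_m\ge w_t\big[r^{m-t}-\bar r-\|\xi^i\|_\infty(r^{m-t}-1)\big]>0.$$
For $m<t\le\infty$, we have $U_t-U_m\ge w_m(\bar r-1-\|\xi^i\|_\infty)>0$.

So $V^i+V^j$ is minimal exactly when the policy almost surely stops after $m$ steps. The minimum is
$$d^*=\sum_{n\ge1}\sum_{m\ge2}2^{1-n-m}\sum_{p<m}\big[\bar r\,(\kappa^n\lambda^m\mu^p)_i-(\kappa^n\lambda^m\mu^p)_j\big].$$
Summing the geometric series shows that $d^*$ is rational.

Add transfers $(-\tau,\tau,\tau)$ in the coordinates $(i,j,k)$, over a sufficiently large range of $\tau$. Minimize criterion $k$, with the bound $d^*$ on criterion $j$ and the bound $0$ on all the others. In terms of the criteria before transfers, a policy is feasible exactly when it follows the stopping rule above and $E\tau=V^i$. Its objective is then $V^i+V^k$. This is the auxiliary cost, to be minimized under the stopping rule.

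Under that rule, the running costs in $\mathcal G$ do not depend on the states or actions. Hence, up to a constant vector,
$$v_{n,m}=T^m\big(\kappa_l^{n+m}\xi^l+\kappa_{l'}^{n+m}\xi^{l'}\big).$$
Lemma 3.7 and homogeneity give
$$Cv_{n,m}=\varepsilon\,\eta^m\kappa_l^{n+m}\,F^m\big(\zeta^0,(\delta^{n+m},0),1,0\big).$$
After $m$ steps the address is $\delta^n$, which lies in $J_e$ for $n=n(e):=2e+1$. By Lemma 3.8(b), the $m$-th term of $\Theta_{n(e)}$ has sign $\chi_m$ if $e_m=e$, and is zero otherwise. Now (A1) and (A2) give (4). $\square$

**Theorem 3.10.** For a finite nonempty set $D\subset(\mathbb Q\cap(0,1))^{q+1}$, the following are equivalent.

(a) Every feasible COP over $D$, with any criterion as the objective, has a computable optimal policy.

(b) $D$ is ordered or cyclic.

For $q=1$, the equivalence remains true if (a) is restricted to strictly feasible problems with objective $V^0$.

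*Proof.* Theorem 3.6 shows that (b) implies (a). There are disjoint recursively enumerable sets that no decidable set separates [15]. For example, take the programs that output $0$ on their own index and those that output $1$. If (b) fails, Theorem 3.9 applied to these sets gives a COP without a computable optimal policy. Its second part gives the assertion for $q=1$. $\square$

## 4. AN EXAMPLE

In a strictly feasible COP, formula (3) holds for the unrestricted model, so the optimal value is computable for every $D$. Without strict feasibility, even approximation of the value can be impossible.

**Example 4.1.** Fix a two-counter machine, and let $K$ be the set of $n\ge0$ such that it halts when started with counters $(n,0)$. The machine can be chosen so that $K$ is undecidable [10].

A state is a pair $(p,m)$. The component $p$ is an instruction or one of the labels *load*, *offer* and *idle*, and initially $p=\textit{load}$. The move $m\in\{-1,0,1\}^2$ is drawn uniformly and independently in every period. With $\beta:=15/31$, the discount vector is
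$$\alpha(p,m):=(9/10,\ \beta,\ 2^{m_1}\beta,\ 2^{m_2}\beta).$$

In each period the controller makes declarations $a_1,a_2\in\{0,1\}$, where $a_k=1$ is read as "counter $k$ is zero". Their costs are $c^1=-\frac32(a_1+a_2)$, $c^2=a_1$ and $c^3=a_2$. The component $p$ evolves as follows.

- From *load*, it stays at *load* if $m=(1,0)$, and passes to *offer* if $m=(0,0)$.
- At *offer*, the controller either pays $c^0=1$ or chooses to run the machine. In the latter case, $p$ passes to the first instruction if $m=(0,0)$.
- A nonhalting instruction and the declarations prescribe a change of the counters and a next instruction. If $m$ equals that change, $p$ passes to that instruction.
- At the halting instruction, $c^1$ is increased by $1$.

In all other cases the next value of $p$ is *idle*, and $c^0$ is zero except where stated. Finally, add transfers with sum zero among criteria $1,2,3$, over a sufficiently large range. The COP is to minimize $V^0$ subject to
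$$V^1\le-\tfrac{1705}{864},\qquad V^2\le0,\qquad V^3\le0.$$

**Proposition 4.2.** This COP is feasible, and its optimal value is $\sum_{n\in K}10^{-n-1}$. If $K$ is undecidable, the optimal value is not computable.

*Proof.* Let $(n_1(t),n_2(t))$ be the sum of the moves before period $t$, not counting the transfer period. Then
$$V^1+V^2+V^3=E\sum_{t\ge0}\beta^t\Big[\sum_{k=1}^2a_k(t)\big(2^{n_k(t)}-\tfrac32\big)+1_{\{p_t\text{ is halting}\}}\Big].\tag{6}$$
The law of $n_k(t)$ does not depend on the policy. The function $G(n):=\sum_t\beta^tP(n_k(t)=n)$ is the unique bounded solution of
$$G(n)=1_{\{n=0\}}+\tfrac\beta3\big(G(n-1)+G(n)+G(n+1)\big),$$
which is $G(n)=\frac{31}{24}5^{-|n|}$. Therefore (6) is at least
$$2\sum_{n\le0}G(n)\big(2^n-\tfrac32\big)=\tfrac{31}{12}\big(\tfrac{10}9-\tfrac{15}8\big)=-\tfrac{1705}{864}.$$
Equality holds exactly when, almost surely, $a_k(t)=1_{\{n_k(t)\le0\}}$ for all $k,t$ and the halting instruction is never reached. These conditions are necessary for feasibility. With suitable transfers, they are also sufficient.

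The label *offer* is reached at time $n+1$, with counters $(n,0)$, with probability $9^{-n-1}$. If the controller runs the machine and declares truthfully, the process follows the true computation until it becomes idle. It survives any finite number of machine steps with positive probability. So running is compatible with feasibility exactly when $n\notin K$.

An optimal policy therefore pays exactly for $n\in K$, and each such payment contributes $(9/10)^{n+1}9^{-n-1}=10^{-n-1}$. The resulting value has only the decimal digits $0$ and $1$, so approximations to it would decide $K$. $\square$

## 5. CONCLUSION

For finite rational constrained DTMDPs in which each criterion has its own varying discount factor and any criterion may be the objective, computable optimal policies are guaranteed exactly by ordered or cyclic sets of discount vectors (Theorem 3.10). For all other sets, some problem has optimal policies but none that an algorithm can implement. With three constraints, the optimal value itself can be noncomputable (Proposition 4.2).

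Two questions are not settled here. The first is whether the same dichotomy holds for $q\ge2$ when the objective is fixed in advance, since Step 3 of Theorem 3.9 chooses it. The second is whether two constraints suffice for a noncomputable optimal value.
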